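# Short Walks Suffice: Sharp Thresholds for Recovering Graphs from N-Gram Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The N-gram graph embedding represents a graph by summing products of vertex embeddings over its short walks. Its known guarantees recover walk counts from the embedding, but leave open whether those counts determine the graph. This paper answers the question for random graphs. With the degree as the only attribute, almost every graph is determined by its 4-grams and is not determined by its 3-grams. With $K$ balanced labels independent of the edges and $T\ge4$, a dense random graph on $m$ vertices becomes determined by its $T$-grams when $K^{\lfloor T/2\rfloor}$ passes $m$, up to logarithmic factors. The positive result extends down to polylogarithmic average degree, with a polynomial-time decoder when the degree is somewhat smaller than $K$.

## 1 Introduction

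An unsupervised graph representation is computed before the prediction task is known, so any information it discards is lost to every task. The N-gram graph of Liu, Demirel and Liang [1] appears to discard a great deal. It uses only short walks, with at most six vertices in their experiments. It forgets the order of the attributes along each walk. It also sums over all walks, and so forgets which of them share a vertex. Nevertheless, it competes well with trained graph neural networks.

The explanation in [1] has two steps. First, by compressed sensing as in [2], the embedding preserves the count statistics of the walks. Second, these statistics should typically determine the graph. The second step is what turns a statement about counts into one about graphs, and it is supported there only by a four-vertex example. This leaves a basic question: *do pooled, unordered counts of constant-length walks determine a typical graph, and how long must the walks be?*

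We prove that they do, and find the optimal length in two settings.

- **Degree attributes.** Almost every graph is determined, among all graphs, by the multisets of degrees along its walks with at most four vertices. Three vertices are not enough (Theorem 1).
- **General attributes.** With $K=m^{\alpha}$ balanced labels, where $0<\alpha<1$ and $1/\alpha$ is not an integer, the optimal length for a dense random graph is exactly $2\lceil1/\alpha\rceil$. The same length suffices down to polylogarithmic average degree (Theorem 2).

We also give an efficient decoder for sparse graphs (Theorem 3) and transfer the results to the embedding (Theorem 4). Our lower bounds hold even if the order along each walk is kept. Hence the same thresholds hold for the random walk kernel [3], and on dense random graphs forgetting the order does not increase the required length.

**Related Work.** The closest identification result for pooled walk counts is Xiang's theorem that almost all graphs are determined by their generalized spectrum [4]. With [5], it shows that walks with up to $2m$ vertices determine almost every unlabeled graph. Lu and Li [6] study degree-recording walks of unbounded length. A constant number of color refinement rounds identifies almost every graph [7, 8], but refinement keeps a separate record for each vertex. Kriege [9] shows that grouping walks by their start vertex makes walk kernels more expressive.

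For *ordered* words, [10] reconstructs colored graphs from words of length four by using uniquely colored vertices as reference points. Our proof of Theorem 1 starts from the same idea. Generic hidden Markov models with $m$ states are determined by ordered words of length about $2\log_Km$ [11]. *Unordered* data have been studied for graphs with distinct labels [12] and for strings [13]. In Theorem 2 the data are unordered, the parameters are zeros and ones rather than generic, and every label may be shared by polynomially many vertices.

We adapt the trace method for graph matrices [14, 15] and spectral initialization for low-rank recovery [16]. We also use the integrality approach of Wang and Xu [17], Odlyzko's subspace bound [18], the reduction to a short list of primes used for random integer matrices [19], and degree-preserving switchings [20].

## 2 Preliminaries

**Labeled Graphs.** A graph $G$ is simple, with vertex set $V=[m]$ and adjacency matrix $A$. Each vertex has one discrete attribute, its *label* $\ell(v)$. The *class* of a label $a$ is $V_a=\ell^{-1}(a)$, with indicator vector $\mathbf 1_a$. We write $A_{ab}$ for the $V_a\times V_b$ block, and $A^\times$ for $A$ with its diagonal blocks set to zero. Isomorphisms preserve labels.

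A labeling by $K\le m$ labels is *balanced* if every class has at most $(m/K)\log m$ vertices. Independent uniform labels are balanced with high probability (w.h.p.), meaning with probability $1-o(1)$.

**Count Statistics.** An $n$-gram is a walk with $n$ vertices. For a multiset $\gamma$ of $n$ labels, let $c(\gamma)$ count the $n$-grams with label multiset $\gamma$. Let $c_{[T]}$ collect these counts for $n\le T$. If $W_a\in\mathbb R^r$ is the embedding of label $a$, the N-gram graph embedding is

$$f_{(n)}=\sum_{|\gamma|=n}c(\gamma)\bigodot_{a\in\gamma}W_a,\qquad f_G=[f_{(1)};\dots;f_{(T)}],$$

where $\odot$ is the entrywise product. The analysis in [1] omits walks that repeat a label. We keep them, as the algorithm of [1] does.

**Definition 1.** A graph is *$T$-determined* if every labeled graph with the same $c_{[T]}$ is isomorphic to it.

## 3 N-gram Graph Decoding

This section describes the decoder behind Theorems 2 and 3. Fix $h\ge2$ and an edge density $p\le1/2$. The decoder reads $c_{[2h]}$. It first recovers the vertices up to a rotation of each class, and then recovers the edges.

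### 3.1 Vertex Recovery

Let $S=(A-p\mathbf 1\mathbf 1^\top)/\sqrt{mp(1-p)}$. For a vertex sequence $w$, let $S_w$ be the product of the entries of $S$ on consecutive pairs. Let $\bar c(\gamma)$ be the sum of $S_w$ over all sequences with label multiset $\gamma$.

These centered counts can be computed from the original ones. Indeed, with $Z=\operatorname{diag}(z_{\ell(v)})$, the generating series $F_A=\sum_{n\ge1}\mathbf 1^\top Z(AZ)^{n-1}\mathbf 1$ satisfies $F_{A-p\mathbf 1\mathbf 1^\top}=F_A/(1+pF_A)$.

A *path* will mean any sequence of vertices with distinct labels, whether or not they are adjacent in $G$. Its first vertex is its *root*. For a label set $\gamma$, define $x_\gamma\in\mathbb R^V$ by

$$x_\gamma(v)=\sum_{w\text{ a path with root }v,\ \ell(w)=\gamma}S_w .$$

For $b\notin\alpha$, let $x_{b,\alpha}$ be the restriction of $x_{\alpha\cup b}$ to $V_b$. Let $X_b$ be the matrix with columns $x_{b,\alpha}$, $|\alpha|=h-1$. For two families $Y=(Y_b)$ and $Y'=(Y'_b)$ of this shape, and a set $\gamma$ of $2h-1$ labels, put

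$$\mathcal B(Y,Y')(\gamma)=\sum_{b\in\gamma}\ \sum_{\substack{\alpha\sqcup\beta=\gamma\setminus b\\|\alpha|=|\beta|}}\langle y_{b,\alpha},y'_{b,\beta}\rangle .$$

Cutting paths at the middle vertex gives $\bar c(\gamma)=\mathcal B(X,X)(\gamma)$. The difficulty is that this mixes the Gram matrices of different classes.

To separate them, let $C_b(\alpha,\beta)=\frac12\bar c(\alpha\cup b\cup\beta)$ for disjoint $(h-1)$-sets avoiding $b$, and let $C_b(\alpha,\beta)=0$ for intersecting ones. We will show that $C_b$ is close to $X_b^\top X_b$ in operator norm $\|\cdot\|$.

> **Algorithm 1: Vertex Recovery**
> 1. Let the rows of $H_b$ be the top $|V_b|$ orthonormal eigenvectors of $C_b$.
> 2. Let $\delta=(\log m)^{-1/3}$ and $\mathcal Y=\{Y: Y_bH_b^\top\text{ is symmetric and }\|Y_b\|\le\delta\text{ for all }b\}$.
> 3. Starting from $Y=0$, iterate
> $$\Phi(Y)=\arg\min_{Y'\in\mathcal Y}\|\bar c-\mathcal B(H,H)-\mathcal B(Y,Y)-2\mathcal B(H,Y')\|_2 .$$
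>
> **Output:** the limit of $H+Y$.

The output will be $(Q_bX_b)_b$ for an unknown block-diagonal orthogonal matrix $Q=\bigoplus_bQ_b$.

### 3.2 Graph Recovery

For a set $\gamma$ of $2h$ labels, put

$$(\mathcal E\Delta)(\gamma)=\sum_{\gamma_1\sqcup\gamma_2=\gamma,\ |\gamma_1|=h}x_{\gamma_1}^\top\Delta\,x_{\gamma_2}.$$

Then, for label sets $\gamma$,

$$\bar c(\gamma)=(\mathcal ES^\times)(\gamma)\quad(|\gamma|=2h),\qquad \bar c(\gamma)=\langle x_\gamma,\mathbf 1\rangle\quad(|\gamma|=h).\tag{1}$$

> **Algorithm 2: Graph Recovery**
> 1. Solve the linear systems (1), with $Qx_\gamma$ in place of $x_\gamma$, for $QS^\times Q^\top$ and $Q\mathbf 1$. Form $QA^\times Q^\top$.
> 2. Find a block-diagonal orthogonal change of basis that turns $Q\mathbf 1$ into $\mathbf 1$ and $QA^\times Q^\top$ into an integer matrix.
> 3. Solve for each $A_{bb}$, using the $2h$-grams in which $b$ occurs twice and no other label repeats.
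>
> **Output:** the resulting graph.

## 4 Theoretical Analysis

We state the results here and give complete proofs in Appendix A.

**Representation Power.** The degree is one of the attributes used in [1], and it is available in every graph. It is enough by itself.

**Theorem 1.** *Label each vertex of $G\sim G(m,1/2)$ by its degree. Then w.h.p. $G$ is 4-determined and is not 3-determined.*

The proof works inward from the vertices with rare degrees. For general attributes there may be no rare labels, and we use the decoder of Section 3.

**Theorem 2.** *For every $T\ge2$ there is a constant $C$ with the following property. Let $h=\lfloor T/2\rfloor$. Fix a balanced labeling by $K\le m$ labels, and let $G\sim G(m,p)$, where $d=mp$ satisfies $\log^Cm\le d\le m/2$.*

*(a) If $T\ge4$ and $K^h\ge m\log^Cm$, then w.h.p. $G$ is $T$-determined.*

*(b) If $K^h\le d/(C\log m)$ or $K^T\le md/(C\log m)$, then w.h.p. $G$ is not $T$-determined.*

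For constant $p$ and $T\ge4$, the threshold is therefore $K=m^{1/\lfloor T/2\rfloor}$ up to logarithmic factors. For example, 6-grams need about $m^{1/3}$ labels, and so do 7-grams. For sparse graphs, the two parts locate the optimal length within a factor of two.

**Theorem 3.** *In the setting of Theorem 2(a), suppose also that $d\le K/\log^2m$. Then w.h.p. $G$ can be recovered up to isomorphism from $p$ and $c_{[T]}$ in time polynomial in $m$.*

**Prediction Power.** The guarantee proved in [1] compares predictors on $f_G$ with predictors on the counts. We can now compare them with arbitrary predictors on the graph.

**Theorem 4.** *Consider the setting of Theorem 2(a), or that of Theorem 1 with $T=4$ and $d=m/2$. Let $W$ have i.i.d. entries independent of $G$. Suppose that either*

*(i) the entries have a density and $r\ge1$, or*

*(ii) the entries are uniform on $\{1,\dots,2T\}$ and $r\ge C'md\log m$, for a sufficiently large $C'=C'(T)$.*

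*Then w.h.p. every graph with embedding $f_G$ is isomorphic to $G$. Consequently, w.h.p. over $W$, for every loss with values in $[0,1]$ and every isomorphism-invariant predictor $g$ on graphs, some predictor on $f_G$ has risk at most that of $g$ plus $o(1)$.*

Part (i) uses exact real arithmetic. In part (ii) each coordinate has $O(\log m)$ bits, and $r=\Omega(md/\log m)$ is necessary for identification.

## 5 Conclusion

Pooled, unordered counts of constant-length walks determine typical graphs, and for dense graphs we have found the optimal length. The results concern random graphs of at least polylogarithmic degree, so they do not cover molecules, whose degrees are bounded. Two further questions remain open: the exact threshold for sparse graphs, and whether step 2 of Algorithm 2 can be made efficient for dense ones.

## A Complete Proofs for Theoretical Analysis

Sections A.1–A.4 use the setting of Theorem 2(a), with $T=2h$. Implied constants depend only on $h$. Put

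$$s=m/K,\qquad\epsilon=1/\log m,\qquad\eta=\max\{m/K^h,\ 1/K,\ 1/d\}\le\log^{-C}m.$$

### A.1 Preliminary: A Norm Bound for Sums over Paths

An *item* is a label, a vertex, or an edge of the complete graph on $V$. A set of items is *closed* if it contains the ends of its edges and the labels of its vertices. We identify paths and matrix indices with the closed sets that they generate.

A *term* is a tuple $(\mathsf i,w_1,\dots,w_k,\mathsf j)$. It has $k\le4$ paths of at most $2h$ vertices, and row and column indices $\mathsf i,\mathsf j$ made of $O(1)$ vertices and labels. We require that each item of an index lies on one of the paths or in both indices. We also require that the vertex of a one-vertex path lies in an index.

The *value* of the term is $S_{w_1}\cdots S_{w_k}$. A term may be *centered* at a nonempty set $\sigma$ of edges, each used by exactly two of its paths. This replaces the factor $\prod_{e\in\sigma}S_e^2$ in its value by $\prod_{e\in\sigma}S_e^2-m^{-|\sigma|}$.

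Let $\mathcal P\supseteq\mathsf i$ and $\mathcal F\supseteq\mathsf j$ be closed sets. An item of $w_i$ is

- *past* if it lies in $\mathcal P\cup w_1\cup\dots\cup w_{i-1}$,
- *future* if it lies in $w_{i+1}\cup\dots\cup w_k\cup\mathcal F$,
- *pinned* if it is both.

The pair $(\mathcal P,\mathcal F)$ is a *context* if every item of every path is past or future. For a centered term, we also require some edge of $\sigma$ to lie in $\mathcal P\cup\mathcal F$. A path with $\lambda$ pinned labels, $\nu$ pinned vertices and $\mu$ pinned edges has *cost* $mK^{-\lambda}s^{-\nu}p^{-\mu}$.

**Lemma 1.** *Let $M$ be a sum over distinct terms, each contributing its value, times a deterministic coefficient in $[-1,1]$, to entry $(\mathsf i,\mathsf j)$. Suppose that in every context of every term, the product of the costs of its paths is at most $\kappa$. Then $\|M\|\le(\log m)^{O(1)}\sqrt\kappa$ with probability $1-m^{-\omega(1)}$.*

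*Proof.* Let $q=\lceil\log m\rceil$. Expand $\mathbb E\operatorname{tr}(MM^\top)^q$ over sequences of $2q$ terms, with every second term written backwards. Each sequence starts and ends at the same index $\mathsf i_0$.

Consider a sequence with nonzero expectation. Every edge in it occurs at least twice, and every centering set has an edge that occurs in another term. Hence, for each term, the items before it and the items after it, including its own indices, form a context. Reversing a term exchanges past and future and leaves its costs unchanged.

Group the sequences by the shapes of their terms and by which vertex and label positions coincide. There are $q^{O(q)}$ groups.

By the requirement on indices, a vertex or label outside $\mathsf i_0$ makes its first and last appearances on paths. It therefore has exactly two unpinned occurrences on paths. Each label can be chosen in at most $K$ ways, and then each vertex in at most $s\log m$ ways. Writing $n$ for the number of vertices of a path, a group thus contains at most

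$$m^{O(1)}\prod_{\text{paths}}\big(K^{n-\lambda}(s\log m)^{n-\nu}\big)^{1/2}$$

sequences.

An edge with $t\ge2$ occurrences is pinned in $t-2$ of them, and $\mathbb E|S_e|^t\le m^{-t/2}p^{-(t-2)/2}$. So the expectation of each sequence has absolute value at most

$$2^{2q}\prod_{\text{paths}}\big(m^{-(n-1)}p^{-\mu}\big)^{1/2}.$$

The factor $2^{2q}$ comes from expanding the centered factors and using $\mathbb E|S_e|^t\,\mathbb ES_e^2\le\mathbb E|S_e|^{t+2}$.

Multiplying these bounds and using $Ks=m$ gives $\mathbb E\operatorname{tr}(MM^\top)^q\le m^{O(1)}(\log m)^{O(q)}\kappa^q$. Markov's inequality completes the proof. ∎

Call a path *tight* if $\lambda=\nu=1$. There are two cases for its cost.

- If $\nu\ge1$, then $\lambda\ge\nu$ and $\mu\le\nu-1$. The cost is at most $K^{-(\lambda-\nu)}d^{-(\nu-1)}$. This is $1$ for a tight path and at most $\eta$ otherwise.
- If $\nu=0$, the cost is $mK^{-\lambda}$. Since each edge is past or future, all the vertices are past or all are future.

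Call a path *anchored* if it has at least $h$ vertices, its root is past, and all its labels are future. We also allow past and future to be exchanged. An anchored path with $\nu=0$ has $\lambda\ge h$. So an anchored path has cost at most $\eta$ unless it is tight. If it is tight, only its root and its root label are pinned.

Call a matrix *negligible* if its norm is at most $\epsilon^2$ with probability $1-m^{-\omega(1)}$. Taking $C$ large in terms of $h$ gives the following.

**Corollary 2.** *A sum of terms whose paths are anchored in every context is negligible if no context makes all the paths of a term tight. Centered terms always satisfy this last condition, because they have a pinned edge.*

**Lemma 3.** *Consider a term with two anchored paths $w,w'$, where $w$ has a past root and future labels, and $w'$ has a future root and past labels. Suppose they have equal lengths or equal root labels. If both are tight, then one of the following holds.*

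*(a) $w=w'$.*

*(b) They share no label, except possibly a common root label.*

*(c) Their roots are distinct, $w$ begins with a segment joining the roots, $w'$ begins with the reverse of that segment, and they share no label outside it.*

*Proof.* The non-root labels of $w$ are not in $\mathcal P$, so each edge of $w$ lies in $w'$ or in $\mathcal F$. The non-root labels of $w'$ are not in $\mathcal F$. Thus an edge of $w$ lies in $w'$ whenever one of its ends carries a non-root label of $w'$. The same holds with the two paths exchanged.

It follows that every shared label, other than a common root label, lies on a maximal common segment with at least one edge. Suppose an end of this segment is the root of neither path. Then the two paths have the same edges there, so by maximality it is the last vertex of both. The other end is then a root, so one path is a suffix of the other, and the hypothesis gives (a).

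Otherwise every such segment joins the two roots. This gives (c) if a segment exists, and (b) if none does. ∎

### A.2 Typical Graphs

Let $y=(y_{b,\beta})$, where $y_{b,\beta}\in\mathbb R^{V_b}$, $b\notin\beta$ and $|\beta|\le h-1$. Let $Y_b$ be the matrix of the columns $y_{b,\beta}$ with $|\beta|=h-1$. For a set $\gamma$ of $2h-1$ labels, put

$$(\mathcal My)(\gamma)=\sum_{b\in\gamma}\ \sum_{\alpha\sqcup\beta=\gamma\setminus b,\ |\beta|\le h-1}\langle x_{b,\alpha},y_{b,\beta}\rangle .$$

**Definition 2.** A graph is *typical* if it has the following four properties.

- **(T1)** For all $b$, $\|X_bX_b^\top-I\|\le\epsilon$ and $\|C_b-X_b^\top X_b\|\le\epsilon$.
- **(T2)** If $y$ is supported on $|\beta|=h-1$, or on a single label $b$, then $\|\mathcal My\|^2\ge\frac12\|y\|^2+\sum_b\operatorname{tr}\big((Y_bX_b^\top)^2\big)$.
- **(T3)** $\|\mathcal E\Delta\|\ge\|\Delta\|_F$ for every symmetric $\Delta$ with zero diagonal blocks.
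- **(T4)** For each $a$, the vectors $A_{aa_n}A_{a_na_{n-1}}\cdots A_{a_1a_0}\mathbf 1_{a_0}$, over all $n$ and all distinct labels $a_0,\dots,a_n\ne a$, generate $\mathbb Z^{V_a}$.

**Lemma 4.** *W.h.p. $G$ is typical.*

*Proof of (T1).* The terms of $X_bX_b^\top$ are $(v,w,w',v')$, where $w,w'$ have roots $v,v'\in V_b$ and the same $h$ labels. By Lemma 3 and Corollary 2, the terms with $w\ne w'$ are negligible. So are the terms with $w=w'$, after centering at all their edges. What remains is diagonal, with entries $1-O(\log m/K)$.

The terms of $C_b$ are $(\alpha\cup b,w,\beta\cup b)$. If $\nu=0$, at least $h$ labels are pinned, so the cost is at most $\eta$. If $w$ is tight, its only pinned label is $b$. Then its $\alpha$-vertices are not future and its $\beta$-vertices are not past, so no edge joins the two kinds. Hence $\alpha$ fills one side of $b$ and $\beta$ fills the other.

Paths of this form contribute exactly $\langle x_{b,\alpha},x_{b,\beta}\rangle$ to $C_b(\alpha,\beta)$. All other paths are negligible by Lemma 1.

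It remains to bound the part of $X_b^\top X_b$ with $\alpha\cap\beta\ne\emptyset$. Its terms are $(\alpha\cup b,w,w',\beta\cup b)$, where $w$ and $w'$ have a common root. Both are anchored, and a non-root label is pinned. Corollary 2 applies.

*Proof of (T2).* The terms of $\mathcal M^\top\mathcal M$ are $((v,\beta),w,w',(v',\beta'))$, where $w,w'$ have roots $v,v'$ and $\ell(w)\sqcup\beta=\ell(w')\sqcup\beta'$. On either kind of support, Lemma 3 applies. All terms outside its three types are negligible, and we treat those types in turn.

*Type (a).* After centering, these terms leave a diagonal matrix with entries $1-O(\log m/K)$.

*Type (b).* There are only $2h-1$ labels in total. So both paths have $h$ vertices, and they have a common root label. These terms contribute

$$\sum_b\sum_{\alpha\cap\beta=\emptyset}\langle x_{b,\alpha},y_{b,\beta}\rangle\langle x_{b,\beta},y_{b,\alpha}\rangle,$$

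where $|\alpha|=|\beta|=h-1$. Adding the intersecting pairs turns this into $\sum_b\operatorname{tr}((Y_bX_b^\top)^2)$. The added terms have anchored paths and a pinned non-root label, so they are negligible.

*Type (c).* The root labels differ, so this occurs only when $y$ is supported on $|\beta|=h-1$. Fix the number $j$ of edges in the common segment, and center at that segment.

Deleting the segment's edges and interior vertices leaves a path $t$ with root $v$ and a path $t'$ with root $v'$, each with $h-j$ vertices. Write $\ell^\circ$ for the set of non-root labels. Then $\beta=\rho\sqcup\ell^\circ(t)$ and $\beta'=\rho\sqcup\ell^\circ(t')$ for a set $\rho$ of $j$ labels avoided by both paths.

Given $\rho,t,t'$, the number of possible segments is $m^{j-1}(1-O(\log m/K))$ if $t,t'$ share no label, and zero otherwise. After centering, each segment leaves the weight $m^{-j}$. Compare the resulting quadratic form with

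$$\frac1m\sum_\rho\Big(\sum_{t\text{ avoiding }\rho}S_t\,y_{\rho\cup\ell^\circ(t)}(\operatorname{root}t)\Big)^2\ \ge\ 0,$$

where $y_\beta(v)$ means $y_{\ell(v),\beta}(v)$. The difference is a sum of terms $((v,\beta),t,t',(v',\beta'))$ of two kinds.

- If $t,t'$ share no label, the coefficient is $O(\log m/(mK))$, and each path has cost at most $m$.
- If they share a label, the coefficient is $-1/m$. Each path then has a pinned label, and so has cost at most $m/K$.

By Lemma 1, the difference has norm at most $(\log m)^{O(1)}/K$. Thus type (c) contributes at least $-o(1)\|y\|^2$. Adding the three types proves (T2).

*Proof of (T3).* The terms of $\mathcal E^\top\mathcal E$ have four paths $w_1,w_2,w_1',w_2'$ of $h$ vertices each, with $\ell(w_1)\sqcup\ell(w_2)=\ell(w_1')\sqcup\ell(w_2')$. The row index is the first pair of roots, with labels $a_1,a_2$. The column index is the second pair, with labels $a_1',a_2'$. All four paths are anchored. Let $E$ and $E'$ be the edge sets of the two pairs.

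We claim that $E=E'$ if all four paths are tight. No edge of $E$ is past, so an edge of $E\setminus E'$ lies in $\mathcal F$. Its labels are then pinned in the primed paths, so they are $a_1',a_2'$. Likewise, an edge of $E'\setminus E$ has labels $a_1,a_2$.

Suppose $E\ne E'$. Since $|E|=|E'|$, each difference is a single edge. As graphs on labels, we then have

$$\ell(E)\cup\{a_1a_2\}=\ell(E')\cup\{a_1'a_2'\}.$$

This graph is a path on $2h$ labels, and both $a_1a_2$ and $a_1'a_2'$ are its middle edge. But only the second belongs to $\ell(E)$. This contradiction proves the claim.

Now center the terms with $E=E'$. An edge set $E$ comes from eight ordered pairs of rooted paths. Up to a negligible error, the remaining quadratic form on symmetric matrices is therefore

$$\frac{1-o(1)}{2m^2}\sum_{u,u',v,v'\text{ with distinct labels}}(\Delta_{uv}+\Delta_{u'v}+\Delta_{uv'}+\Delta_{u'v'})^2 .$$

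Over all quadruples, the sum equals $4m^2\|\Delta\|_F^2+8m\|\Delta\mathbf 1\|^2+4(\mathbf 1^\top\Delta\mathbf 1)^2$. Because the diagonal blocks of $\Delta$ vanish, quadruples with a repeated label contribute $O(m^2\log m/K)\|\Delta\|_F^2$. Hence $\|\mathcal E\Delta\|^2\ge(2-o(1))\|\Delta\|_F^2$.

*Proof of (T4).* Put $N=m/\log^2m$, $R=\lceil\log_2m\rceil$ and $\theta=\frac12\min\{p,1/(s\log m)\}$. Then $\theta N\ge\log^2m$.

Fix $a$. Choose two disjoint chains of $R+1$ disjoint layers avoiding $V_a$, each layer being a union of classes with between $N$ and $2N$ vertices in total.

Fix one chain and a field. For $b$ in the first layer, let $L_b$ be the span of $\mathbf 1_b$. For $b$ in a later layer, let $L_b=\sum_{b'}A_{bb'}L_{b'}$, where $b'$ ranges over the preceding layer. Define $L_a$ in the same way from the last layer. We show that $L_a$ is the whole space with probability $1-m^{-\omega(1)}$.

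Suppose a layer has total dimension $D\ge1$. Choose reduced echelon bases of its spaces, and condition on the non-pivot columns of the blocks leading to the next layer. Each new $L_b$ is then spanned by $D$ independent translates of Bernoulli$(p)$ vectors, and different labels $b$ are independent.

Such a vector lies in a given subspace of codimension $k$ with probability at most $(1-p)^k$, since $k$ of its coordinates are forced by the others. As $k\le s\log m$, adding the vector lowers the codimension with probability at least $\theta k$. By Bernoulli's inequality, the new codimension $k'$ satisfies

$$\mathbb E(1+z)^{k'}\le(1+z)^k\Big(1-\frac{\theta kz}{1+z}\Big)\le(1+(1-\theta)z)^k\qquad(z\ge0).$$

Iterate this over the $D$ vectors and multiply over the classes. If the new layer has $N'$ vertices, its total dimension $D'$ therefore obeys the Chernoff lower tail bound for $\mathrm{Bin}(N',1-(1-\theta)^D)$. Except with probability $e^{-\theta N/16}$,

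$$D'\ge\tfrac14N\min\{1,\theta D\}\ge\min\{N/4,\,2D\}.$$

So the last layer has dimension at least $N/4$. The expected codimension of $L_a$ is then at most $m(1-\theta)^{N/4}=m^{-\omega(1)}$, as required.

Apply this to the first chain over $\mathbb Q$. Its vectors have entries at most $m^{R+1}$, so they generate a sublattice of $\mathbb Z^{V_a}$ of index at most $m^{m(R+2)}$. This index has at most $m^2$ prime divisors. The second chain is independent of the first, so with probability $1-m^{-\omega(1)}$ it spans modulo each of these primes. The two chains together generate $\mathbb Z^{V_a}$. A union bound over $a$ finishes the proof. ∎

### A.3 Representation Power: General Attributes

**Lemma 5.** *For large $m$, Algorithms 1 and 2 recover every typical graph up to isomorphism.*

*Proof.* **Initialization.** By (T1) and Weyl's inequality, $C_b$ has $|V_b|$ eigenvalues within $2\epsilon$ of $1$, and its other eigenvalues are within $2\epsilon$ of $0$. Therefore

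$$\|H_bH_b^\top-I\|+\|H_b^\top H_b-X_b^\top X_b\|=O(\epsilon).\tag{2}$$

This is all that we use about $H_b$.

By polar decomposition, choose an orthogonal $Q_b$ such that $Z_b=Q_bX_bH_b^\top$ is symmetric and positive semidefinite. Then $Z_b^2=H_bX_b^\top X_bH_b^\top=I+O(\epsilon)$, so $Z_b=I+O(\epsilon)$.

Put $Y_b^*=Q_bX_b-H_b$. Then $Y_b^*H_b^\top$ is symmetric and $Y_b^*Y_b^{*\top}=O(\epsilon)$, so $Y^*\in\mathcal Y$. Also, $\mathcal B(H+Y^*,H+Y^*)=\bar c$.

**Convergence.** Each coordinate of $\mathcal B$ has $O(1)$ summands, so

$$\|\mathcal B(Y,Y')\|\le O(1)\max_b\|Y_b\|\cdot\|Y'\|_F.\tag{3}$$

Let $D$ be a difference of two elements of $\mathcal Y$. The matrix $D_b(Q_bX_b)^\top$ is the sum of the symmetric matrix $D_bH_b^\top$ and a matrix of Frobenius norm at most $\delta\|D_b\|_F$. The trace of its square is therefore at least $-\delta^2\|D_b\|_F^2$.

Applying (T2) to $(Q_b^\top D_b)_b$ gives $\|\mathcal B(QX,D)\|^2\ge(\frac12-\delta^2)\|D\|_F^2$. By (3), $\|2\mathcal B(H,D)\|\ge\|D\|_F$. So $\Phi$ is well defined and fixes $Y^*$.

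Projection onto the convex set $2\mathcal B(H,\mathcal Y)$ is nonexpansive, and $\mathcal B$ is symmetric. Hence

$$\|\Phi(Y)-\Phi(Y')\|_F\le\|\mathcal B(Y+Y',Y-Y')\|\le O(\delta)\|Y-Y'\|_F .$$

Thus Algorithm 1 converges to $H+Y^*=QX$.

**Edges between classes.** The first system in (1) has a unique symmetric solution with zero diagonal blocks, by (T3).

For the second, given $\xi\in\mathbb R^V$, apply (T3) to $\Delta=(\xi\mathbf 1^\top+\mathbf 1\xi^\top)^\times$. For vertices with distinct labels we have $2\xi_u=\Delta_{uv}+\Delta_{uv'}-\Delta_{vv'}$. It follows that

$$\|\xi\|_\infty\le m^{O(1)}\max_{|\gamma|=h}|\langle x_\gamma,\xi\rangle|.\tag{4}$$

So this solution is also unique.

A change of basis as in step 2 exists, namely $Q^\top$. Let $P$ be the composition of any such change with $Q$. Then $P\mathbf 1=\mathbf 1$ and $PA^\times P^\top$ is integral, so $P$ maps each vector in (T4) to an integer vector. Thus $P$ is an integral orthogonal matrix fixing $\mathbf 1$, which makes it a permutation. We have recovered $A^\times$ up to isomorphism.

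**Edges within classes.** Let $\rho$ be a set of $2h-2$ labels avoiding $b$. The count $\bar c(\{b,b\}\cup\rho)$ is a known quantity plus

$$\sum_{\alpha\sqcup\beta=\rho}x_{b,\alpha}^\top S_{bb}\,x_{b,\beta}.$$

With a symmetric matrix $\Delta$ in place of $S_{bb}$, this sum is $(\mathcal My)(\rho\cup b)$. Here $y$ is supported on $b$, with $y_{b,\beta}=\Delta x_{b,\beta}$ for $|\beta|=h-1$ and $y_{b,\beta}=2\Delta x_{b,\beta}$ for smaller $\beta$.

Since $\operatorname{tr}((\Delta X_bX_b^\top)^2)\ge0$, (T1) and (T2) give $\|\mathcal My\|^2\ge\frac13\|\Delta\|_F^2$. So step 3 has a unique solution. ∎

**Proof of Theorem 2(a).** By Lemma 5, two typical graphs with equal statistics are isomorphic. It remains to exclude atypical competitors.

Suppose a typical $G$ is not $T$-determined. Choose a non-isomorphic $G'$ with the same statistics. By the 1-grams, we may place $G'$ on the same labeled vertex set. By the 2-grams, it has the same number of edges as $G$, and hence the same probability. It is atypical, and non-isomorphic choices of $G$ give non-isomorphic graphs $G'$.

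The isomorphism class of $G$ has probability at most $|\mathrm{Aut}(G')|$ times that of the class of $G'$. Summing over classes,

$$\Pr(\text{typical and not }T\text{-determined})\le\mathbb E\big[|\mathrm{Aut}(G)|\,\mathbf 1_{\text{atypical}}\big]\le\Pr(\text{atypical})+\mathbb E\big[|\mathrm{Aut}(G)|-1\big].$$

A permutation that moves $k$ vertices moves at least $k(m-2)/2$ pairs. Adjacency is constant on an orbit of $t\ge2$ pairs with probability $p^t+(1-p)^t\le e^{-pt/2}$. So the last expectation is at most $\sum_{k\ge2}m^ke^{-pk(m-2)/4}=o(1)$. Lemma 4 completes the proof. ∎

### A.4 Computational Cost

**Proof of Theorem 3.** A rational $H$ satisfying (2) can be computed in polynomial time. The iteration contracts geometrically, and each iteration is a convex program that can be solved by the ellipsoid method. The linear systems have inverse-polynomial least singular values, by (T3), (4) and the end of the proof of Lemma 5. So all these steps can be carried out to accuracy $m^{-O(m)}$ in polynomial time. Only step 2 of Algorithm 2 remains.

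Call an edge *clean* if its ends have different labels and each end is the only neighbor of the other in its class. Since $p|V_a|\le1/\log m$ for all $a$, Chernoff bounds give the following w.h.p.

1. Every vertex has $(1+o(1))d$ neighbors, and they carry $(1+o(1))d$ labels other than its own.
2. The neighbors of any two vertices together carry $(2+o(1))d$ labels.
3. Each $v$ has $o(d)$ neighbors outside its class that are adjacent to another vertex of its class.
4. At least $d|B|/4$ edges leave every vertex set $B$ with $|B|\le m/2$.

By 1 and 3, each vertex meets $o(d)$ edges that are not clean. By 4, the clean edges form a connected spanning subgraph.

Given $Q_bz$ for a nonnegative integer vector $z$ on $V_b$, we can compute $\|z\|_2$, $\|z\|_1=\langle z,\mathbf 1_b\rangle$, and $Q_aA_{ab}z$ for every $a\ne b$. Start from $z=\mathbf 1_b$ for a nonempty class.

If $\|z\|_2<\|z\|_1$, then $z$ has at least two nonzero entries. By 1 and 2, at least $1.5d$ of the vectors $A_{ab}z$ are nonzero, and their $\ell_1$ norms sum to at most $1.1d\|z\|_1$. Replace $z$ by the nonzero one of least $\ell_1$ norm. After $O(\log m)$ steps, $z$ is a multiple of a standard basis vector $e_v$, and we know $Qe_v$.

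From $Qe_v$, compute all the vectors $Q_aA_{a\ell(v)}e_v$ with $a\ne\ell(v)$, and keep those of norm one. Each has the form $Qe_u$, and every clean neighbor $u$ of $v$ appears. Breadth-first search therefore finds all the columns of $Q$.

Every vector used is obtained by $O(m)$ multiplications by matrices of norm at most $m$. The stated accuracy thus suffices to round all the integer inner products correctly. ∎

### A.5 Representation Power: Degree Attributes

We now prove the positive part of Theorem 1. Only labels with nonempty classes are considered. Put $g_{b,a}=A_{ba}\mathbf 1_a$.

A family $\xi=(\xi_i)$ with $\xi_i\in\mathbb Z^{V_i}$ is *admissible* if each $\xi_i$ has sum zero and entries in $[-m^2,m^2]$. For distinct labels $i,j$, put

$$E(\xi)_{ij}=\langle\xi_i,g_{i,j}\rangle+\langle\xi_j,g_{j,i}\rangle=\sum_{u\in V_i,\ v\in V_j}(\xi_i(u)+\xi_j(v))A_{uv}.$$

**Definition 3.** A set $\mathcal L$ of $k$ labels is a *frame* for a disjoint label set $\mathcal T$ if every class in $\mathcal L\cup\mathcal T$ has at most $k/1000$ vertices, and the following hold.

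- **(F1)** Let $b,b'\in\mathcal L\cup\mathcal T$, possibly equal. For $i\in\mathcal L\setminus\{b,b'\}$, let $\hat g_i$ be the restriction of $A\mathbf 1_i$ to $V_b\cup V_{b'}$. These vectors generate $\mathbb Z^{V_b\cup V_{b'}}$, and any $0.95k$ or more of them span $\mathbb R^{V_b\cup V_{b'}}$.
- **(F2)** Let $I,J\subseteq\mathcal L$ be disjoint sets of size $n=\lceil k/100\rceil$. If $\xi$ is admissible and $\xi_i\ne0$ for all $i\in I$, then $E(\xi)_{I,J}$ has rank greater than $n/2$.

**Lemma 6.** *Let $\mathcal L$ be a frame for $\mathcal T$, and let $b\in\mathcal T$. Let $\mathcal L'$ be $\mathcal L$ with at most one label removed, and let $D$ have columns $g_{b,i}$, $i\in\mathcal L'$. Suppose $(\xi_i)_{i\in\mathcal L'}$ is admissible and that, off the diagonal,*

$$E(\xi)=D^\top D-Y^\top Y\qquad\text{or}\qquad E(\xi)=D^\top Y+Y^\top D$$

*for a real matrix $Y$ of the same shape as $D$. Then $\xi=0$.*

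*Proof.* Both right-hand sides have rank at most $2|V_b|<n/2$. By (F2), fewer than $n$ of the $\xi_i$ are nonzero. By (F1), we can split the other labels of $\mathcal L'$ as $I\sqcup J$, with the column submatrix $D_I$ invertible and $|J|\ge0.95k$. Then $E(\xi)_{I,J}=0$.

In the first case, $Y_I^\top Y_J=D_I^\top D_J$ has rank $|V_b|$, so $Y_I$ is invertible. In the second case, $D_I^\top Y_J=-Y_I^\top D_J$. In both cases, the rows of $Y_J$ lie in the row space of $D_J$.

If $\xi_a\ne0$, then the row $E(\xi)_{a,J}=(\langle\xi_a,g_{a,j}\rangle)_{j\in J}$ also lies in that row space. This contradicts (F1) for the pair $a,b$. ∎

**Lemma 7.** *Let $\mathcal L$ be a frame for $\mathcal T$ in $G$. Suppose $G'$ has the same labeled vertex set and the same $c_{[4]}$, and induces the same subgraph as $G$ on the classes of $\mathcal L$. After permuting vertices within the classes of $\mathcal T$, the two graphs induce the same subgraph on the classes of $\mathcal L\cup\mathcal T$.*

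*Proof.* Let $A'$ be the adjacency matrix of $G'$, and put $\Delta=A'-A$.

**Step 1: matching the vertices.** Fix $b\in\mathcal T$. Let $D$ have columns $g_{b,i}$, $i\in\mathcal L$, and let $D'$ be the corresponding matrix for $G'$. The family $\xi_i=\Delta_{ib}\mathbf 1_b$ is admissible, because the 2-grams agree. For distinct $i,j\in\mathcal L$,

$$\tfrac12c(\{i,b,j\})=\langle g_{b,i},g_{b,j}\rangle+\langle g_{i,b},g_{i,j}\rangle+\langle g_{j,b},g_{j,i}\rangle .$$

So $E(\xi)=D^\top D-D'^\top D'$ off the diagonal. Lemma 6 gives $\xi=0$, and the two Gram matrices agree off the diagonal.

They also agree on the diagonal. Given $i$, use (F1) to choose disjoint sets $I,J$ avoiding $i$, with $D_I$ and $D_J$ invertible. Each Gram matrix $\Gamma$ has rank at most $|V_b|$, so $\Gamma_{ii}=\Gamma_{iJ}\Gamma_{IJ}^{-1}\Gamma_{Ii}$.

Hence $D'=PD$ for an orthogonal matrix $P$. By (F1), $P$ is integral, so it is a signed permutation. The matrices $D,D'$ are nonnegative and $D$ has no zero row, so $P$ is a permutation. After renumbering each $V_b$ in $G'$, we have

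$$\Delta_{ib}\mathbf 1_b=0,\qquad\Delta_{bi}\mathbf 1_i=0\qquad(i\in\mathcal L,\ b\in\mathcal T).\tag{5}$$

**Step 2: edges to the frame.** Fix $b\in\mathcal T$ and $a\in\mathcal L$. Compare the 4-grams with labels $\{b,a,i,j\}$, for distinct $i,j\in\mathcal L\setminus a$. By (5), those with $b$ at an end are equally numerous in the two graphs. The others give

$$\sum_{(a_1,a_2,a_3)}g_{b,a_1}^\top\Delta_{ba_2}\,g_{a_2,a_3}=0,$$

summed over the six orderings of $a,i,j$.

The two summands with $a_1=a$ form $E(\xi)_{ij}$ for $\xi_i=\Delta_{ib}g_{b,a}$. This family is admissible by (5). The other four form $-(D^\top Y+Y^\top D)_{ij}$, where $Y$ has columns $y_j=-\Delta_{ba}g_{a,j}-\Delta_{bj}g_{j,a}$.

Lemma 6 gives $\Delta_{ib}g_{b,a}=0$ for all distinct $i,a\in\mathcal L$. By (F1), $\Delta_{ib}=0$.

**Step 3: the remaining edges.** Let $b,b'\in\mathcal T$, possibly equal. Let $\hat\Delta$ be the symmetric matrix on $V_b\cup V_{b'}$ that keeps only the entries of $\Delta$ with label multiset $\{b,b'\}$.

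The 3-grams $\{b,b',i\}$ give $\hat g_i^\top\hat\Delta\mathbf 1=0$ for all $i\in\mathcal L$, so $\hat\Delta\mathbf 1=0$. Consequently, among the 4-grams $\{b,b',i,j\}$, only those with $b,b'$ in the middle can differ in number. This gives $\hat g_i^\top\hat\Delta\hat g_j=0$ for $i\ne j$. By (F1), the $\hat g_i$ contain two disjoint bases, so $\hat\Delta=0$. ∎

**Lemma 8.** *W.h.p., degree-labeled $G(m,1/2)$ has label sets $\mathcal L_0\subseteq\mathcal L_1$ such that the classes of $\mathcal L_0$ are singletons, $\mathcal L_0$ is a frame for $\mathcal L_1\setminus\mathcal L_0$, and $\mathcal L_1$ is a frame for all remaining labels.*

*Proof.* **Class sizes.** We use the known fact that, for $k=o((m/\log m)^{1/4})$, the $k$ largest degrees of $G(m,1/2)$ are w.h.p. distinct [21, Theorem 3.15]. Let $\mathcal L_0$ consist of the $\lceil m^{0.2}\rceil$ largest degrees. Let $\mathcal L_1$ consist of all labels whose classes have at most $m^{0.1}$ vertices.

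W.h.p. all degrees are within $\sqrt m\log m$ of $m/2$. The classes of $\mathcal L_1$ then contain at most $m^{0.7}$ vertices in total.

Let $t=\lceil4\sqrt m\rceil$. After conditioning on the edges among $t$ given vertices, their degrees are independent. So they all have a given degree with probability at most $(m-t)^{-t/2}$. Since $m\binom mt(m-t)^{-t/2}=o(1)$, w.h.p. every class has at most $4\sqrt m$ vertices.

By Stirling's formula, $\Theta(\sqrt{m\log m})$ degrees $j$ have expected class size between $m^{0.01}$ and $m^{0.09}$. Let $\pi$ be the mass function of $\mathrm{Bin}(m-2,1/2)$. One vertex has degree $j$ with probability $(\pi_j+\pi_{j-1})/2$, and two given vertices both do with probability $(\pi_j^2+\pi_{j-1}^2)/2$.

For these $j$ we have $\pi_j/\pi_{j-1}=1+o(1)$ uniformly. Chebyshev's inequality puts each of them in $\mathcal L_1$ with probability $1-o(1)$. By Markov's inequality, w.h.p. $|\mathcal L_1|=\Omega(\sqrt{m\log m})$.

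Thus, for each of the two proposed frames, $k\ge m^{0.2}$ and all relevant classes have size $o(k)$.

**Property (F2).** We take a union bound over all possible classes, so no conditioning on degrees is needed. For $n\ge m^{0.2}/100$, there are $\exp(O(nm^{0.1}\log m))$ choices of $2n$ disjoint nonempty sets of size at most $m^{0.1}$, together with admissible vectors on them.

For a fixed choice, the entries of $E(\xi)_{I,J}$ are independent. For $i\in I$, the vector $\xi_i$ is nonzero with sum zero, so it is not constant. Hence each entry is a nonzero linear form in fair bits, and takes any given value with probability at most $1/2$.

If the rank is at most $n/2$, some set of at most $n/2$ rows spans all the others. This has probability at most $2^n2^{-n^2/4}$, which is small enough for the union bound.

**Property (F1).** Condition on the degree sequence, and fix the frame and $b,b'$. All pairs that determine the vectors $\hat g_i$ lie inside a set $U$ of at most $m^{0.8}$ vertices. Expose these pairs in a fixed order, one label $i$ at a time. We claim that, except with overall probability $m^{-\omega(1)}$, each pair has conditional probability in $[1/3,2/3]$ of being an edge.

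Let $uv$ be the next pair. Let $N$ count the ordered pairs $u',v'\notin U$ for which the cycle $uvu'v'$ alternates between edges and non-edges. Complementing such a cycle flips $uv$, while preserving all degrees and all other pairs inside $U$. So, given the history $\mathcal H$,

$$\mathbb E[N\,(2A_{uv}-1)\mid\mathcal H]=0.$$

By Chernoff bounds, outside an event $\mathcal Z$ of probability $m^{-\omega(1)}$, we have $|N/m^2-1/8|\le0.01$ for all $u,v$ and all sets $U$ of this size. By Markov's inequality, $\Pr(\mathcal Z\mid\mathcal H)\le0.01$ except with probability $m^{-\omega(1)}$. In that case $|\mathbb E[2A_{uv}-1\mid\mathcal H]|\le0.16$. A union bound over the steps proves the claim. If the bound ever fails, continue the exposure with fair coins. This changes the outcome with probability $m^{-\omega(1)}$.

Over any field, each $\hat g_i$ now lies in a given proper subspace with conditional probability at most $2/3$. To see this, take a nonzero linear form vanishing on the subspace, and consider the last exposed pair on which its value depends.

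The dimension is $o(k)$. So any fixed $k'=\Omega(k)$ of the vectors fail to span with probability at most $(2/3)^{k'-o(k)}$. There are at most $2^{0.3k}$ subsets of size at least $0.95k$, and a union bound proves the spanning statement.

Finally, the first half of the vectors spans over $\mathbb Q$, and so generates a sublattice whose index has at most $m$ prime divisors. The second half spans modulo each of these primes. Together they generate the integer lattice, except with probability $m^{-\omega(1)}$. A union bound over $b,b'$ completes the proof. ∎

**Proof of Theorem 1, positive part.** Let $G'$ have the same $c_{[4]}$ as $G$. By the 1-grams, we may give it the same labeled vertex set. By the 2-grams, the graphs agree on the singleton classes of $\mathcal L_0$. Applying Lemma 7 to $\mathcal L_0$ and then to $\mathcal L_1$ gives an isomorphism. ∎

### A.6 Lower Bounds

**Proof of Theorem 2(b) and the negative part of Theorem 1.** W.h.p. $G$ has at least $md/4$ edges, and each such graph has probability at most $2^{-md/4}$. Suppose an invariant takes at most $N$ values on a family of graphs of probability $1-o(1)$. It then identifies at most $m!\,N$ members of the family. So it identifies $G$ with probability at most

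$$m!\,N\,2^{-md/4}+o(1).\tag{6}$$

There are $O(K^T)$ counts, each at most $m^T$. This gives $\log N=O(K^T\log m)$.

For a second bound, cut each walk with at most $T\le2h+1$ vertices at a central vertex. This gives two walks of at most $h$ steps from that vertex. So $c_{[T]}$ is a function of the labeling and of the numbers of such walks from each vertex with each label sequence. Hence $\log N=O(mK^h\log m)$.

Both bounds also hold for ordered counts. Under either hypothesis of Theorem 2(b), the bound (6) is $o(1)$.

For degree labels and $T=3$, there are at most $m^m$ labelings, and w.h.p. all labels lie in a fixed range of size $K=O(\sqrt m\log m)$. With $h=1$ we get $\log N=O(m^{3/2}\log^2m)$, and (6) is again $o(1)$. ∎

### A.7 Prediction Power

**Proof of Theorem 4.** Fix a $T$-determined graph $G$ with at most $md$ edges, and a non-isomorphic graph $G'$. For some $n\le T$, each coordinate of the difference of their vectors $f_{(n)}$ is the same nonzero polynomial of degree $n$, evaluated at an independent row of $W$.

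In case (i), this polynomial vanishes with probability zero, and there are only countably many graphs $G'$.

In case (ii), the Schwartz–Zippel lemma gives $\Pr(f_{G'}=f_G)\le2^{-r}$. Equality of $f_{(1)}$ and $f_{(2)}$ forces $G'$ to have at most $2Tm$ vertices and $4T^2md$ edges. There are $\exp(O(md\log m))$ such graphs, labeled by the $K$ labels or by degrees. A union bound proves the first assertion. Since $f_G$ takes $\exp(O(r\log m))$ values, (6) also shows that $r=\Omega(md/\log m)$ is necessary.

By Markov's inequality, w.h.p. over $W$ there is a map that returns the isomorphism class of $G$ from $f_G$ with probability $1-o(1)$ over $G$. Composing $g$ with this map changes its risk by $o(1)$. ∎
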